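\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{amsmath,amsfonts}
\newtheorem{assumption}{Assumption}
\newcommand{\Sort}{\mathit{Sort}}

\begin{document}
\mainmatter

\title{The Limits of ERA:\\I/O Bounds for Indivisible Suffixes of a Random Text}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Limits of ERA}
\institute{}
\maketitle

\begin{abstract}
The suffix tree construction algorithm ERA picks up the position of each suffix from the text and carries it to its place in the tree. Jekovec and Brodnik analysed ERA on uniformly random text and proposed removing the logarithmic factors from its I/O complexity. We study how far this is possible in the PEM model with $p$ processors, cache size $M$ and block size $B$, when positions are indivisible and knowledge of the text is free.

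We first show that ordering the suffixes of a random text of length $N$ over $\sigma\le N/B$ letters takes $\Omega(\Sort(N)/p)$ parallel I/Os if $B\lg(M/B)\ge\lg N\cdot\log_\sigma N$. This holds even for $\sigma=2$, where the usual counting argument gives only the scanning bound. A condition on $B$ is needed, since one processor can order the suffixes of any text with $O(N/B+N/\sqrt{B\log_\sigma(M/B)})$ I/Os. Secondly, we give tight bounds for grouping the suffixes by their first $\ell$ characters, for any number of concatenated copies of a random string of length $n$, provided that $pB\sigma^\ell\le n^{1-\varepsilon}$. Thirdly, under the above condition on $B$ and for $\sigma,B\le N^{1/10}$, we show that inducing positions from neighbours at distance less than $d\le\log_\sigma N$ saves at most a factor $O(d)$.
\end{abstract}

\section{Introduction}

The leaves of a suffix tree \cite{Weiner}, like the entries of a suffix array \cite{MM}, list the positions of a text in the lexicographic order of their suffixes. Building either index on disk involves two tasks: finding this order and bringing the positions into it. This paper is about the cost of the second task.

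Farach-Colton, Ferragina and Muthukrishnan \cite{FFM} build the suffix tree of a text of length $N$ with $O(\Sort(N))$ I/Os, where $\Sort(N)=\frac NB(1+\log_{M/B}\frac NB)$ for cache size $M$ and block size $B$. For unbounded alphabets the problem is as hard as sorting, because the tree sorts the characters. For an alphabet of small size $\sigma$ this reduction gives little, and so do the two classical lower bound methods for indivisible items. The counting argument of Aggarwal and Vitter \cite{AV} has only $\sigma^N$ inputs to count, and yields at best $\frac NB\log_{M/B}\sigma$. The potential argument for matrix transposition \cite{Floyd,AV} yields at best $\frac NB\log_{M/B}B$. For constant $\sigma$ and $M\ge B^2$, both are within a constant factor of one scan.

On the practical side, ERA \cite{ERA} divides the suffixes by their prefixes and builds one subtree per prefix. Jekovec and Brodnik \cite{JB} analysed it on uniformly random text and found a logarithmic factor above the scanning cost in each of its two phases. They suggested attacking the first factor by choosing the right prefix length at once, and the second by induced sorting. They also regard random text as the best case and concatenated genomes as a bad one.

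We ask how much any such improvement can gain. We treat suffix positions as indivisible atoms, as ERA does, and charge only for moving them. The text is known to all $p$ processors for free. Our bounds depend on whether
\begin{equation}\label{eq:cond}
B\lg\frac MB\ \ge\ \lg N\cdot\log_\sigma N .
\end{equation}
For DNA of length $2^{32}$, any $B\ge512$ satisfies this condition. We obtain three groups of results.

Firstly, under (\ref{eq:cond}) and for $\sigma\le N/B$, almost every text needs $\Omega(\Sort(N)/p)$ parallel I/Os (Theorem~\ref{thm:lower}). The suffix order of a random binary text is described by $N$ bits, yet it is as expensive to realise as an arbitrary permutation. For one processor, $M=N^{o(1)}$ and $\sigma\le\sqrt N$, condition (\ref{eq:cond}) is the exact threshold up to a constant factor. The reason is that $O(N/B+N/\sqrt{B\log_\sigma(M/B)})$ I/Os suffice for every text (Theorem~\ref{thm:upper} and Corollary~\ref{cor:threshold}).

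Secondly, we determine the cost of merely grouping the suffixes by their first $\ell$ characters (Theorem~\ref{thm:partition}). The text may consist of any number of copies of a random string of length $n$. The bound is tight whenever $pB\sigma^\ell\le n^{1-\varepsilon}$, whether or not (\ref{eq:cond}) holds.

Thirdly, we allow a position to be induced from another one at distance less than $d\le\log_\sigma N$. Under (\ref{eq:cond}) and for $\sigma,B\le N^{1/10}$, almost every text still needs $\Omega(N/B+\Sort(N)/d)$ block transfers. This is tight if $M/B\ge\lg N$ (Theorem~\ref{thm:induce}).

The closest earlier lower bounds concern permuting \cite{AV}, its parallel versions \cite{Greiner,JLS}, sorting with few distinct keys \cite{MSV}, and sorting separate strings \cite{AFGV}. In these problems the keys can be chosen almost independently, whereas the prefixes of neighbouring suffixes overlap. Our main new step is to apply the counting argument of \cite{AV} to a single residue class of positions, chosen by averaging (Lemma~\ref{lem:count}). To our knowledge, it gives the first $\Omega(\Sort(N))$ bound for suffixes over a constant alphabet beyond the range of the transposition argument. We credit the ingredients of the upper bounds where we use them.

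Section~\ref{sec:background} fixes the problems and the model and recalls ERA. Section~\ref{sec:analysis} analyses partitioning and ordering, and Section~\ref{sec:induce} adds induced sorting. Section~\ref{sec:discussion} draws the consequences for ERA and states what remains open.

\section{Background}\label{sec:background}

\subsection{Suffix tree}

The text $S[1..N]$ is over an alphabet $\Sigma$ of size $\sigma\ge2$, and is followed by a delimiter smaller than all letters. Suffix $i$ is $S[i..N]$. The suffix tree is the compacted trie of all suffixes, and its leaves from left to right form the suffix array.

For a prefix length $\ell\ge1$ we write $k=\sigma^\ell$. The \emph{label} of position $i$ is $\pi_i=S[i..\min(i+\ell-1,N)]$. There are fewer than $2k$ possible labels. A label shorter than $\ell$ belongs to one position only, and positions with equal labels are consecutive in the suffix array.

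\subsection{PEM model}

In the CREW PEM model \cite{PEM}, each of $p$ processors has an initially empty cache of size $M$. The processors share an external memory made of blocks of size $B$. In one parallel I/O, each processor performs at most one \emph{transfer}, that is, it reads or writes one block. A computation with $t$ transfers thus takes at least $t/p$ parallel I/Os. We assume $M\ge3B$ and $N\ge B$, and write
\[
\lambda=\lg\frac MB,\qquad D(x)=\frac NB\left(1+\frac{\lg x}{\lambda}\right),
\]
so that $\Sort(N)=D(N/B)$. We use the atomic version of the model \cite{AV,JLS}.

\begin{assumption}\label{as:atoms}
Every position $i$ is an indivisible atom. Initially the atoms fill $\lceil N/B\rceil$ input blocks in text order. A read copies a block into a cache, and a write copies at most $B$ atoms from a cache into a block. Atoms may be deleted, but can be created only by copying.
\end{assumption}

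\begin{assumption}\label{as:free}
The sequence of operations, called the program, may depend arbitrarily on $S$. Only atoms occupy space, and only their transfers are charged.
\end{assumption}

An atom may equally be a record attached to its position. Assumption~\ref{as:free} strengthens the lower bounds, which apply to every run of every algorithm obeying Assumption~\ref{as:atoms}, randomised or not. Our upper bounds are programs. They show how far the lower bounds can go, and do not include the cost of finding the program.

We consider two problems, whose output is a sequence of written blocks, not necessarily full, containing every atom once. In \emph{$\ell$-partitioning}, the atoms of each output block must have the same label. In \emph{ordering}, the output blocks must list the suffix array.

\paragraph{Schedules.}
For lower bounds we simplify a program in the usual way \cite{AV}. Serialise its transfers and let every write go to a new block. For each atom, trace its copy in the output back to its input block, and ignore all copies that are not on this route. Call blocks and caches \emph{containers}. Every atom now resides in exactly one container at any time. A program with $t$ transfers thereby gives a \emph{schedule of length $t$}:
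\begin{itemize}
\item there are $t$ steps, each moving at most $B$ atoms from one container to another;
\item no container ever holds more than $M$ atoms;
\item the containers that are non-empty at the end are the output blocks. There are at most $t$ of them, with at most $B$ atoms each.
\end{itemize}
In particular $t\ge N/B$. Our lower bounds hold for all schedules.

\paragraph{Primitives.}
For upper bounds we use three standard one-processor routines on $m$ atoms. A \emph{file} is a sequence of atoms stored in blocks that are all full except the last.
\begin{itemize}
\item Any permutation of $m\ge B$ atoms takes $O(\Sort(m))$ transfers \cite{AV}.
\item Transposing a matrix stored row by row takes $O(1+\frac mB(1+\frac{\lg B}\lambda))$ transfers \cite{AV}.
\item Splitting a file into $K$ prescribed subsequences, or merging $K$ files in a prescribed interleaving, takes $O(K+\frac mB(1+\frac{\lg K}\lambda))$ transfers. One uses a tree of fan-out $\lfloor M/B\rfloor-1$ with $K$ leaves, and scans one file per node.
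\end{itemize}

\subsection{ERA}

The first phase of ERA, vertical partitioning, selects prefixes whose subtrees fit into a cache. In the analysis of \cite{JB} these are about $k=NB/M$ prefixes of length $\log_\sigma k$, found with $O(\frac NB\log_\sigma k)$ I/Os. The second phase, horizontal partitioning, collects the positions of each prefix from the text, sorts them in the cache, and writes the subtree in depth-first order. The bound stated for it in \cite{JB} is $O(\frac N{Bp}\log_\sigma\frac MB)$ parallel I/Os.

ERA obtains a position by reading the text there, and afterwards only copies it. It therefore fits Assumption~\ref{as:atoms}, with a read of $B$ characters counted as a read of their $B$ atoms. Collecting the positions of all prefixes corresponds to partitioning, and writing the leaves solves the ordering problem. Section~\ref{sec:induce} also covers packed text, where one block holds more than $B$ characters.

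\section{Theoretical Analysis}\label{sec:analysis}

We treat single and concatenated genomes together.

\begin{assumption}\label{as:copies}
The text is $S=R^c$, where $R\in\Sigma^n$, $c\ge1$ and $N=cn$.
\end{assumption}

For $c=1$ this is no restriction, and a uniformly random $R$ then gives the input model of \cite{JB}.

Both lower bound arguments use the following inequality. If $0\le x_i\le y_i$, $\sum_iy_i\le M$ and $\sum_ix_i\le B$, then
\begin{equation}\label{eq:binom}
\sum_i\lg\binom{y_i}{x_i}\ \le\ \lg\sum_{x\le B}\binom Mx\ \le\ B\lg\frac{eM}B\ \le\ 2B\lambda .
\end{equation}
Indeed, take disjoint sets of sizes $y_i$ inside a set of size $M$. Different ways of choosing $x_i$ elements from the $i$th set, for all $i$, give different subsets of size at most $B$.

\subsection{Partitioning the Suffixes}

\paragraph{Counting bound.}
The labels of every $\ell$th position in one copy of $R$ already spell out $R$. There are $c\ell$ disjoint classes of this kind, and the routes of \emph{each} class must encode all of $R$. By (\ref{eq:binom}), the choice of atoms in one step supplies at most $2B\lambda$ bits to all classes together. Only the addresses can serve every class at once.

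\begin{lemma}\label{lem:count}
There is an absolute constant $\gamma>0$ with the following property. Let $\ell\le n$, $k=\sigma^\ell\le N$ and $0<\alpha\le1$. At most $\sigma^{\alpha n}$ strings $R$ admit an $\ell$-partitioning schedule for $R^c$ of length at most
\[
T=\gamma\alpha\cdot\min\left\{\frac NB\cdot\frac{\lg k}\lambda,\ \frac n{\log_\sigma N}\right\}.
\]
\end{lemma}

\begin{proof}
Partition the atoms into the $c\ell$ classes
\[
I_{a,j}=\{an+i:\ 1\le i\le n,\ i\equiv j \ (\mathrm{mod}\ \ell)\},\qquad 0\le a<c,\quad 1\le j\le\ell .
\]
Consider a schedule of length $t\le T$. We will have $\gamma\le1$, so $t\le N$. For a step $\tau$ and a class $I$, let $y_{\tau,I}$ be the number of atoms of $I$ in the source container just before the step. Let $x_{\tau,I}$ be the number of them that move. Apply (\ref{eq:binom}) to each step, sum over the steps, and average over the classes. Some class $I=I_{a,j}$ then satisfies
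\begin{equation}\label{eq:class}
\sum_{\tau=1}^t\lg\binom{y_{\tau,I}}{x_{\tau,I}}\ \le\ \frac{2tB\lambda}{c\ell}.
\end{equation}

Number the input blocks in text order, and the other containers in order of first use. At most $N+2t\le3N$ numbers are needed. We describe $R$ by the following data:
\begin{enumerate}
\item the numbers $t,a,j$ and the string $R[1..j-1]$;
\item for each step $\tau$, its source, its destination and the number $x_{\tau,I}$;
\item for each step $\tau$, the set of atoms of $I$ that move, given in $\lceil\lg\binom{y_{\tau,I}}{x_{\tau,I}}\rceil$ bits as a subset of the atoms of $I$ in the source;
\item the list of output blocks with their labels.
\end{enumerate}
Since $k\le N$ and there are at most $t$ output blocks, items 1, 2 and 4 take $O(t\lg N)$ bits. Item 3 takes at most $t$ bits more than the right side of (\ref{eq:class}).

A decoder knows where the atoms of $I$ start. If it knows where they are before step $\tau$, then it knows $y_{\tau,I}$, can read the next part of item 3, and learns where they are after the step. At the end it obtains from item 4 the labels of positions $an+j,\,an+j+\ell,\dots$ of $I$. Their concatenation begins with $R[j..n]$. Together with item 1 this determines $R$.

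For an absolute constant $C$, the binary logarithm of the number of such strings $R$ is therefore at most
\[
T\left(\frac{2B\lambda}{c\ell}+C\lg N\right)\ \le\ \gamma\alpha\,(2+C)\,n\lg\sigma .
\]
Here we used the first term of the minimum for the first summand, with $N=cn$ and $\lg k=\ell\lg\sigma$, and the second term for the second summand. Take $\gamma=1/(2+C)$. \qed
\end{proof}

\paragraph{Transposition bound.}
For small blocks or many copies we also need the potential argument of Floyd \cite{Floyd} and of Aggarwal and Vitter \cite{AV}. We adapt it to labels and to output blocks that are not full.

\begin{lemma}\label{lem:potential}
Let $B+\ell\le n$ and let $R$ be uniformly random. The shortest $\ell$-partitioning schedule for $R^c$ has expected length $\Omega(D(\min\{B,k\}))$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the sum of $\lg(x!)$ over all containers and labels, where $x$ counts the atoms with that label in that container. Suppose a step moves $z_\pi$ atoms with label $\pi$ to a container that already holds $y_\pi$ of them. The contribution of the source drops by at least $\sum_\pi\lg(z_\pi!)$. Hence $\Phi$ grows by at most $\sum_\pi\lg\binom{y_\pi+z_\pi}{z_\pi}\le2B\lambda$.

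After the last of $t$ steps, the atoms lie in at most $t$ blocks with one label each. From $x!\ge(x/e)^x$ and convexity, the final potential is at least $N\lg\frac N{et}$.

The initial potential $\Phi_0$ is at most $\sum_i\lg m_i$, where $m_i$ counts the atoms with label $\pi_i$ in the input block of $i$. Take two positions $i<i'$ in one block whose labels have full length. The labels lie within $B+\ell\le n$ consecutive characters, which are independent. Reveal these from left to right. For $\pi_i=\pi_{i'}$ to hold, each of the $\ell$ characters of $\pi_{i'}$ must equal a particular earlier character, and this has probability $1/k$. Thus $\mathbb E[m_i]\le1+B/k$, and Jensen's inequality gives $\mathbb E[\Phi_0]\le N\lg(1+B/k)$.

Put $r=tB/N\ge1$. The three estimates give $2\lambda r+\lg(er)\ge\lg B-\Phi_0/N$. Since $\lg(er)\le2r\le2\lambda r$, we obtain
\[
4\lambda\,\mathbb E[r]\ \ge\ \lg\frac{Bk}{B+k}\ \ge\ \lg\min\{B,k\}-1 .
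\]
Together with $r\ge1$ this proves the lemma. \qed
\end{proof}

\paragraph{Matching programs.}
Fix $0<\varepsilon<1$ and assume $pBk\le n^{1-\varepsilon}$. In the first program, each processor takes $O(N/p)$ consecutive atoms and splits them by label. Since $k\le N/(pB)$, this takes $O(D(k)/p)$ parallel I/Os.

The second program groups short pieces of the text by their content. This is the tabulation idea used to count substrings in packed text (see e.g.\ \cite{KK25}). Let $s=1+\lfloor\frac\varepsilon2\log_\sigma n\rfloor$. Divide $[1..n]$ evenly into $p$ intervals, each of length at least $B$. Every processor runs Algorithm~\ref{alg:partition} on one interval, with private files. A piece starting at $i$ is \emph{regular} if it has $s$ positions and $i+s+\ell-2\le n$. Its \emph{type} is then $R[i..i+s+\ell-2]$, which determines the labels of all its positions in all copies.

\begin{algorithm}[htb]
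\KwIn{Interval $J\subseteq[1..n]$}
\KwOut{The atoms $an+i$ with $0\le a<c$ and $i\in J$, grouped by label}
\DontPrintSemicolon
copy these atoms into a $c\times|J|$ matrix and transpose it\;
cut $J$ into pieces of $s$ positions, the last one possibly shorter\;
\ForEach{regular piece}{
append its $sc$ atoms as a new row to the file of its type\;
}
\ForEach{non-empty file}{
transpose it, and write each group of $c$ columns to blocks of its own\;
}
\ForEach{position $i$ in an irregular piece}{
write its first $c-1$ copies and its last copy to separate blocks\;
}
\caption{PartitionByType}\label{alg:partition}
\end{algorithm}

After line 1, the $c$ copies of each position are adjacent. In line 6, the $h$th group of $c$ columns therefore holds the copies of the $h$th position of pieces of one type, and these have the same label. In line 8, the first $c-1$ copies have the same label because $\ell\le n$. So the output is correct.

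\paragraph{I/O complexity.}
Line 1 costs $O(D(B)/p)$ transfers, since $|J|\ge B$. Each execution of line 4 costs $O(1+sc/B)$, for a total of $O(\frac n{ps}+\frac N{pB})$. Line 6 costs $O(D(B)/p)$ in total, plus $O(s)$ per type. There are at most $\sigma^{s-1}k\le n^{\varepsilon/2}k$ types, so the latter terms add up to $O(n^\varepsilon k)=O(\frac N{pB})$. Line 8 is executed at most $\min\{2s+\ell,|J|\}$ times at cost $O(1+c/B)$ each, which is again $O(\frac N{pB})$. The second program thus takes $O((D(B)+n/\log_\sigma n)/p)$ parallel I/Os.

\begin{theorem}\label{thm:partition}
Fix $0<\varepsilon<1$, and let $k=\sigma^\ell$ satisfy $pBk\le n^{1-\varepsilon}$. Under Assumptions \ref{as:atoms}--\ref{as:copies} and for uniformly random $R$, the expected optimal number of parallel I/Os for $\ell$-partitioning is
\begin{equation}\label{eq:partition}
\Theta\left(\frac1p\min\left\{D(k),\ D(B)+\frac n{\log_\sigma n}\right\}\right).
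\end{equation}
The upper bound holds for every $R$, and the constants depend only on $\varepsilon$.
\end{theorem}

\begin{proof}
The two programs give the upper bound. Since $B+\ell\le Bk\le n$, Lemma~\ref{lem:potential} shows that $\Omega(\min\{D(k),D(B)\})$ transfers are needed in expectation. If $c\ge B$, then $n/\log_\sigma n\le n\le N/B$ and we are done.

Otherwise $N\le n^2$. Lemma~\ref{lem:count} with $\alpha=1/2$, together with $t\ge N/B$, shows that $\Omega(\min\{D(k),n/\log_\sigma n\})$ transfers are needed with probability at least $1/2$. The sum of the two minima is at least the minimum in (\ref{eq:partition}). \qed
\end{proof}

\subsection{Ordering the Suffixes}

From now on $c=1$. Ordering is at least as hard as partitioning.

\begin{lemma}\label{lem:reduce}
If $\sigma^\ell\le N/B$, an ordering schedule of length $t$ extends to an $\ell$-partitioning schedule of length at most $3t$.
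\end{lemma}

\begin{proof}
The label changes fewer than $2k$ times along the suffix array. For each change inside an output block, move the atoms of that block with the new label to a new container. This adds fewer than $2k\le2N/B\le2t$ steps and output blocks. \qed
\end{proof}

\paragraph{Lower bound.}
Let $\sigma\le N/B$, and choose the largest $\ell$ with $\sigma^\ell\le N/B$. Then $k^2\ge\sigma^{\ell+1}>N/B$. By Lemmas \ref{lem:count} and \ref{lem:reduce}, for all but at most $\sigma^{\alpha N}$ texts the length $t$ of every ordering schedule satisfies
\[
3t>\gamma\alpha\cdot\min\left\{\frac N{2B}\cdot\frac{\lg(N/B)}\lambda,\ \frac N{\log_\sigma N}\right\}.
\]
Condition (\ref{eq:cond}) says that $N/\log_\sigma N\ge\frac NB\cdot\frac{\lg N}\lambda$, in which case the first term is the smaller one. Combining this with $t\ge N/B$ proves the following theorem.

\begin{theorem}\label{thm:lower}
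Let $2\le\sigma\le N/B$ and $0<\alpha\le1$. Under Assumptions \ref{as:atoms} and \ref{as:free}, for all but at most $\sigma^{\alpha N}$ texts of length $N$, ordering takes
\begin{equation}
\Omega\left(\frac\alpha p\left(\frac NB+\min\left\{\Sort(N),\ \frac N{\log_\sigma N}\right\}\right)\right)
\end{equation}
parallel I/Os. If (\ref{eq:cond}) holds, this is $\Omega(\alpha\,\Sort(N)/p)$.
\end{theorem}

With $\alpha=1/2$, a uniformly random text escapes the bound with probability at most $\sigma^{-N/2}$. Under (\ref{eq:cond}), PEM merge sort matches the bound for $p\le N/M$ (see \cite{Greiner} and \cite[Lemma 19]{JLS}).

Uniformity is not essential. If a source gives each text probability at most $\sigma^{-\beta N}$, take $\alpha=\beta/2$; the bound then fails with probability at most $\sigma^{-\beta N/2}$. Nor does the direction matter, since the steps of a schedule can be reversed. The same bound holds for moving atoms from full blocks in suffix order to full blocks in text order.

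\paragraph{Upper bound.}
Algorithm~\ref{alg:order} moves pieces of length $s$ individually, and finishes with a merge of at most $K=s\sigma^s+s$ files. Balancing the two costs gives a square root. A similar balance underlies the word RAM algorithms of Chan and P\u{a}tra\c{s}cu \cite{CP} and of Kempa and Kociumaka \cite{KK19}.

\begin{algorithm}[htb]
\KwIn{The atoms in text order, piece length $s$}
\KwOut{The atoms in suffix order}
\DontPrintSemicolon
cut $S$ into pieces of length $s$, and put each leftover atom in its own file\;
\ForEach{$w\in\Sigma^s$}{
gather the pieces equal to $w$, ordered by the suffixes that follow them\;
split this file into $s$ files by the offset within the piece\;
}
merge the files made in lines 1 and 4\;
\caption{OrderByPieces}\label{alg:order}
\end{algorithm}

Each suffix in the file for $w$ and offset $h$ consists of the common string $w[h..s]$, followed by the suffix after its piece. By line 3 this file is sorted. The suffix array is therefore an interleaving of the files, and line 5 can produce it.

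\paragraph{I/O complexity.}
Line 3 costs $O(1+s/B)$ transfers per piece. Lines 1--4 thus cost $O(K+N/s+D(s))$, and line 5 costs $O(K+D(K))$.

Suppose $\lg\sigma\le B\lambda$, and set
\begin{equation}\label{eq:s}
s=\left\lceil\sqrt{B\lambda/\lg\sigma}\,\right\rceil\ \le\ 2\sqrt{B\lambda/\lg\sigma}.
\end{equation}
As $K\le\sigma^{3s}$, we have $N/s+D(K)=O(N/B+N\sqrt{\lg\sigma/(B\lambda)})$. If $K\le N/B$, this bounds the cost of Algorithm~\ref{alg:order}. If $K>N/B$, we use the general permuting routine instead, since then $\Sort(N)\le D(K)$. Finally, if $\lg\sigma>B\lambda$, the same bound is met by moving the atoms one at a time with $O(N)$ transfers. We have proved the following.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:atoms} and \ref{as:free}, one processor can order the suffixes of any text with
\begin{equation}\label{eq:sqrt}
O\left(\frac NB+\frac N{\sqrt{B\log_\sigma(M/B)}}\right)
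\end{equation}
I/Os.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $N\to\infty$ with $p=1$, $\sigma\le\sqrt N$ and $M=N^{o(1)}$. Under Assumptions \ref{as:atoms} and \ref{as:free}, ordering a uniformly random text takes $\Omega(\Sort(N))$ expected I/Os if and only if $B\lambda=\Omega(\lg N\cdot\log_\sigma N)$.
\end{corollary}

\begin{proof}
Here $\lambda=o(\lg N)$ and $\Sort(N)=\Theta(N\lg N/(B\lambda))$. The condition is sufficient by Theorem~\ref{thm:lower}. The ratio of (\ref{eq:sqrt}) to $\Sort(N)$ is
\[
O\left(\frac\lambda{\lg N}+\sqrt{\frac{B\lambda}{\lg N\cdot\log_\sigma N}}\right).
\]
If the condition fails, this ratio tends to zero along a subsequence. \qed
\end{proof}

\paragraph{Dependence on the text length.}
One might expect (\ref{eq:sqrt}) to be tight for all texts too long to satisfy (\ref{eq:cond}). It is tight at the threshold, but for much longer texts the cost per suffix falls again.

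\begin{theorem}\label{thm:length}
Fix $\sigma,B,M$ with $\lg\sigma\le B\lambda$, and let $p=1$. Under Assumptions \ref{as:atoms} and \ref{as:free}, let $f(N)$ be the optimal number of I/Os for ordering the worst text of length $N$, divided by $N$. Then, with absolute constants,
\[
\sup_{N\ge B}f(N)=\Theta\left(\frac1B+\frac1{\sqrt{B\log_\sigma(M/B)}}\right),
\]
whereas $f(N)=\Theta\big((1+\log_{M/B}B)/B\big)$ for all sufficiently large $N$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} bounds the supremum from above. For the lower bound take $s$ from (\ref{eq:s}) and $N=B\sigma^s$. Then $\Sort(N)/N\ge s\lg\sigma/(B\lambda)\ge1/s$. Moreover $\lg B\le2\sqrt B\le2s\lg\sigma$, so $\log_\sigma N\le3s$. Theorem~\ref{thm:lower} with $\alpha=1/2$ gives $f(N)=\Omega(1/B+1/s)$.

Now let $N$ be large. The lower bound follows from Lemmas \ref{lem:potential} and \ref{lem:reduce} with $\ell=B$. For the upper bound, run lines 1--4 of Algorithm~\ref{alg:order} with $s=B$. This costs $O(K+D(B))$ and yields at most $K=B\sigma^B+B$ sorted files.

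Divide the suffix array into chunks of $KB$ entries. The atoms of a chunk form one contiguous segment in each file, so we can concatenate these segments with $O(K)$ transfers per chunk. This costs $O(K+N/B)$ in total. Each full chunk now needs one of at most $(KB)!$ permutations.

Take $B$ chunks that need the same permutation, and make them the rows of a $B\times KB$ matrix. After a transposition, every column is one block. Permute these blocks and transpose back. This orders the $B$ chunks with $O(KB(1+\frac{\lg B}\lambda))$ transfers, so all such groups together cost $O(D(B))$. At most $B\cdot(KB)!$ chunks remain, including the last one. Ordering them atom by atom has a cost independent of $N$, as does the additive term $O(K)$. For large $N$ both are below $N/B$. \qed
\end{proof}

For example, let $\sigma=2$, $M=3B$ and $B\ge2$. The worst-case cost per suffix peaks at $\Theta(1/\sqrt B)$, a value reached at $N=2^{\Theta(\sqrt B)}$, and eventually falls to $\Theta((\lg B)/B)$. For arbitrary permutations the cost per item rises to $\Theta(1)$ and stays there \cite{AV}.

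\section{Induced Sorting}\label{sec:induce}

Induced sorting, as in eSAIS \cite{eSAIS}, computes position $i-1$ from position $i$ and so escapes Assumption~\ref{as:atoms}. To measure the gain, we relax that assumption in two ways.

\begin{assumption}\label{as:induce}
Let $d\ge1$ and $W\ge B$ be integers. In addition to the operations of Assumption~\ref{as:atoms}, the following are allowed.
\begin{enumerate}
\item An output block consists of at most $B$ entries. A processor may write the entry $j$ if it holds an atom $i$ with $|i-j|<d$, called the source of $j$. An atom may be the source of several entries, but entries are not sources.
\item One transfer, called a fetch, may load into a cache any set of atoms from a window of $W$ consecutive positions, provided they fit.
\end{enumerate}
\end{assumption}

The first rule also covers chains of inductions whose total displacement is below $d$, since the program can carry the original atom in place of the derived position. The second rule covers packed text, with $W=\Theta(B\log_\sigma N)$.

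\begin{theorem}\label{thm:induce}
Let $N$ be sufficiently large, $\sigma\le N^{1/10}$, $B\le W\le N^{1/10}$ and $1\le d\le\log_\sigma N$, and suppose (\ref{eq:cond}) holds. Under Assumptions \ref{as:free} and \ref{as:induce}, for all but at most $\sigma^{N/2}$ texts, ordering takes
\begin{equation}\label{eq:induce}
\Omega\left(\frac1p\left(\frac NB+\frac{\Sort(N)}d\right)\right)
\end{equation}
parallel I/Os. If $p=1$ and $M/B\ge\lg N$, then $O(N/B+\Sort(N)/d)$ I/Os suffice for every text.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Consider a program with $t\ge N/B$ transfers, and regard reads of input blocks as fetches. By (\ref{eq:cond}) we have $\Sort(N)\le2N$, so we may assume $3t\le N$.

Give each position $j$ a \emph{token}. Trace the copy of the source from which the entry $j$ was written back to the fetch that loaded it. The token enters the cache at that fetch, follows this route, and finally moves into the output block of $j$. An atom is the source of fewer than $2d$ entries. Hence a container holds at most $2dM$ tokens, and a transfer other than a fetch moves at most $2dB$ of them.

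Choose the largest $\ell$ with $\sigma^\ell\le N/B$, so that $\ell\lg\sigma\ge\frac12\lg\frac NB\ge\frac9{20}\lg N$. Separate the tokens by label as in Lemma~\ref{lem:reduce}, which gives at most $3t$ steps. We now repeat the proof of Lemma~\ref{lem:count} with $c=1$ and with tokens in place of atoms. For the steps other than fetches, (\ref{eq:binom}) holds with $2dM$ and $2dB$. Some class $I$ therefore has a description of
\[
3t\left(\frac{4dB\lambda}\ell+O(\lg N)\right)=O\left(\frac{tdB\lambda}\ell\right)
\]
bits, which includes the cache and window of every fetch. The equality holds because $\ell\le\log_\sigma N$ and (\ref{eq:cond}) give $B\lambda/\ell\ge\lg N$.

It remains to tell the decoder at which fetch each token of $I$ enters. A token can enter only at a fetch whose window is within distance $d$ of its position. There are thus at most $t(W+2d)$ possible pairs of a fetch and a token, and we must specify $u=|I|$ of them. Since $N/(2\ell)\le u\le N/\ell+1$, $t\le N$ and $d,\ell\le\lg N$, this takes at most
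\[
1+u\lg\frac{et(W+2d)}u\ \le\ \left(\frac1{10}+o(1)\right)\frac N\ell\lg N\ \le\ \left(\frac29+o(1)\right)N\lg\sigma
\]
bits. The decoder can now follow all tokens of $I$ and recover $S$.

For large $N$, the text is thus described by $O(tdB\lambda/\ell)+\frac14N\lg\sigma$ bits. At most $\sigma^{N/2}$ texts have a description of at most $\frac12N\lg\sigma-1$ bits. For all other texts,
\[
t=\Omega\left(\frac{N\ell\lg\sigma}{dB\lambda}\right)=\Omega\left(\frac N{dB}\cdot\frac{\lg(N/B)}\lambda\right).
\]
With $t\ge N/B$ this gives (\ref{eq:induce}).

\emph{Upper bound.} We sort a sample and induce the rest, a standard idea (see e.g.\ \cite{KSB,KK19}). Extract the atoms divisible by $d$ in one scan. For $0\le h<d$, let $L_h$ be the file of these atoms $i$, ordered by the suffixes $i-h$. Building $L_0$ takes $O(\Sort(N)/d)$ transfers. To obtain $L_h$, split $L_{h-1}$ by the character $S[i-h]$ and concatenate the parts in alphabetical order.

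All these splits together cost $O(d\sigma+D(\sigma))$. This is $O(N/B+\Sort(N)/d)$, because $d\sigma\le N/B$ and $\lg\sigma\le(\lg N)/d$. Put each of the last $N\bmod d$ atoms in its own file, and merge these files with $L_0,\dots,L_{d-1}$. When writing the output, turn atom $i$ from $L_h$ into the entry $i-h$. There are at most $2d\le2M/B$ files, so the merge costs $O(N/B)$. \qed
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

We return to the suggestions of Jekovec and Brodnik \cite{JB}, for constant $\sigma$, $B\le N^{1/10}$ and under (\ref{eq:cond}).

First, knowing the ideal prefix length may speed up the selection of the prefixes, but the suffixes still have to reach their $k$ subtrees. For indivisible positions of a random text and $pBk\le N^{1-\varepsilon}$, this costs $\Theta(\frac N{pB}(1+\log_{M/B}k))$ parallel I/Os by Theorem~\ref{thm:partition}. Delivering them in sorted order costs $\Omega(\Sort(N)/p)$ by Theorem~\ref{thm:lower}. When $\lg(M/B)=o(\sqrt{\lg N})$, the latter exceeds the bound $O(\frac N{Bp}\log_\sigma\frac MB)$ stated in \cite{JB} for horizontal partitioning. That bound has no term for the scans that collect the positions of each prefix (line 1 of their Algorithm 2). In this range, no way of carrying positions can fit that step into the stated bound.

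Secondly, their proposal to use induced sorting does avoid the lower bound, but only if the induction is long. Under Assumption~\ref{as:induce}, reaching $O(N/B)$ transfers on random text requires $d=\Omega(\log_{M/B}N)$. Inducing over a constant distance gains only a constant factor.

Thirdly, for the movement of atoms, random text is a worst case and exact repetition helps. It attains the cost of an arbitrary permutation. By contrast, within the range of Theorem~\ref{thm:partition}, a concatenation of at least $B$ copies of any genome can be partitioned with $O(N/(pB))$ parallel I/Os when $M\ge B^2$. This does not affect the observation in \cite{JB} that long repeats make ERA's character comparisons expensive.

Our results have three limits. The lower bounds concern outputs that list positions by prefix or in suffix order, and not compressed or sampled indexes. They also say nothing about arbitrary encodings of the positions. Some restriction of this kind is needed, since Li, Li and Liu \cite{LLL} have shown that coding sorts integers with $o(\Sort(N))$ I/Os for some parameters. Finally, we have not determined the cost of ordering between the threshold (\ref{eq:cond}) and the very long texts of Theorem~\ref{thm:length}. For $\sigma=2$, $p=1$, $M=3B$ and $B=\Theta(\lg N)$, it lies between $\Omega(N\lg\lg N/\lg N)$ and $O(N/\sqrt{\lg N})$. The upper bound has the same form as the Burrows--Wheeler transform construction time in \cite{KK19}, and we leave open whether it is optimal for atoms.

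\begin{thebibliography}{99}

\bibitem{AV}
Aggarwal, A., Vitter, J.S.: The input/output complexity of sorting and related problems. Communications of the ACM 31(9), 1116--1127 (1988)

\bibitem{AFGV}
Arge, L., Ferragina, P., Grossi, R., Vitter, J.S.: On sorting strings in external memory. In: Proc.\ STOC, pp.\ 540--548 (1997)

\bibitem{PEM}
Arge, L., Goodrich, M.T., Nelson, M., Sitchinava, N.: Fundamental parallel algorithms for private-cache chip multiprocessors. In: Proc.\ SPAA, pp.\ 197--206 (2008)

\bibitem{eSAIS}
Bingmann, T., Fischer, J., Osipov, V.: Inducing suffix and LCP arrays in external memory. In: Proc.\ ALENEX, pp.\ 88--102 (2013)

\bibitem{CP}
Chan, T.M., P\u{a}tra\c{s}cu, M.: Counting inversions, offline orthogonal range counting, and related problems. In: Proc.\ SODA, pp.\ 161--173 (2010)

\bibitem{FFM}
Farach-Colton, M., Ferragina, P., Muthukrishnan, S.: On the sorting-complexity of suffix tree construction. Journal of the ACM 47(6), 987--1011 (2000)

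\bibitem{Floyd}
Floyd, R.W.: Permuting information in idealized two-level storage. In: Complexity of Computer Computations, pp.\ 105--109. Plenum (1972)

\bibitem{Greiner}
Greiner, G.: Sparse Matrix Computations and their I/O Complexity. Dissertation, Technische Universit\"at M\"unchen (2012)

\bibitem{JLS}
Jacob, R., Lieber, T., Sitchinava, N.: On the complexity of list ranking in the parallel external memory model. In: Proc.\ MFCS (2014). arXiv:1406.3279

\bibitem{JB}
Jekovec, M., Brodnik, A.: ERA revisited: Theoretical and experimental evaluation. arXiv:1609.09654 (2016)

\bibitem{KSB}
K\"arkk\"ainen, J., Sanders, P., Burkhardt, S.: Linear work suffix array construction. Journal of the ACM 53(6), 918--936 (2006)

\bibitem{KK19}
Kempa, D., Kociumaka, T.: String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure. In: Proc.\ STOC (2019). arXiv:1904.04228

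\bibitem{KK25}
Kempa, D., Kociumaka, T.: On the hardness hierarchy for the $O(n\sqrt{\log n})$ complexity in the word RAM. In: Proc.\ STOC (2025). arXiv:2503.21049

\bibitem{LLL}
Li, B., Li, Z., Liu, S.: Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079 (2026)

\bibitem{MM}
Manber, U., Myers, G.: Suffix arrays: A new method for on-line string searches. In: Proc.\ SODA, pp.\ 319--327 (1990)

\bibitem{ERA}
Mansour, E., Allam, A., Skiadopoulos, S., Kalnis, P.: ERA: Efficient serial and parallel suffix tree construction for very long strings. Proceedings of the VLDB Endowment 5(1), 49--60 (2011)

\bibitem{MSV}
Matias, Y., Segal, E., Vitter, J.S.: Efficient bundle sorting. SIAM Journal on Computing 36(2), 394--410 (2006)

\bibitem{Weiner}
Weiner, P.: Linear pattern matching algorithms. In: Proc.\ 14th Annual Symposium on Switching and Automata Theory, pp.\ 1--11 (1973)

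\end{thebibliography}
\end{document}
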